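# The price of decentralization in multi-agent queueing systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ queues that share servers or, more generally, interfering links. The queues cannot exchange messages, and each observes only its own arrivals and successes. We determine how much this costs relative to the *optimal* centralized policy, whose holding cost is of order $1/\varepsilon$ when the traffic slackness is $\varepsilon$. We give a single learning algorithm whose long-run cost exceeds the centralized optimum by $\tilde O(\varepsilon^{-2/3})$ in every system. Decentralized learning is therefore optimal in heavy traffic, including the leading constant. The algorithm needs no identities, common clock, bids, or knowledge of the system. The exponent $2/3$ is optimal, even for two queues that know all parameters and may bid. For large systems the loss can dominate: with $K$ servers, every decentralized algorithm can be worse than the optimum by a factor $\Omega(\sqrt K/\log K)$.

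## 1 Introduction

In a bipartite queueing system, $N$ agents compete for $K$ servers. Jobs reach agent $i$ at rate $\lambda_i$. In each time slot the agent may offer one job to one server $j$. The server accepts at most one offer and completes the accepted job with probability $\mu_{i,j}$. In applications such as cognitive radio, the agents have no controller, no message channel and no knowledge of the rates. The basic question is how much longer their queues are as a result.

Sentenac, Boursier and Perchet [SBP21] showed that decentralized learners can stabilize symmetric systems. Freund, Lykouris and Weng [FLW22] handled asymmetric systems and obtained the first polynomial guarantee. With traffic slackness $\varepsilon$, their weighted queue length is $\tilde O(K^3/\varepsilon^3)$, against $O(K/\varepsilon)$ for the centralized MaxWeight policy. They asked for a better algorithm, or for a lower bound separating decentralized from centralized control. They also asked whether one can dispense with prior knowledge of $\varepsilon$, with synchronization, with bids, and with the bipartite structure.

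Worst-case upper bounds alone do not answer the basic question, because the best centralized policy for a given system can be far better than $O(K/\varepsilon)$. It pools capacity by reacting to all queue lengths in every slot, and it keeps expensive queues nearly empty. The natural benchmark is the cost $\mathrm{OPT}$ of that policy.

In this work we show that the worst-case additive gap to this benchmark is $\tilde\Theta(\varepsilon^{-2/3})$. For a fixed system size $\mathrm{OPT}$ is of order $1/\varepsilon$, so decentralization is free to first order and provably costly to second order.

### 1.1 Our contributions

The exponent comes from a tradeoff. Agents can signal only by obstructing each other. If they do so once every $L$ slots, the slackness falls by about $1/L$, which raises a cost of $1/\varepsilon$ by about $1/(\varepsilon^2L)$. Between signals each queue wanders by about $\sqrt L$. The two losses balance at $L=\varepsilon^{-4/3}$. We prove both directions of this heuristic.

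**Emulating the optimal controller.** The optimal policy has no known structure in general, so we treat it as a black box (Section 3). One agent runs it on a virtual system, and the real system replays the virtual schedules in rounds. Two difficulties arise. Signalling consumes slots that the optimal policy never set aside, and the random outcomes in the real and virtual systems differ. We replace an $\varepsilon^{1/3}$ fraction of each round by a static schedule whose surplus pays for the signalling. We then generate the virtual outcomes from the real ones by a quantile coupling, so that almost all of the noise cancels.

**Learning without a common clock.** Theorem 2 gives one algorithm that, after a polynomial number of slots, has time-averaged cost at most
$$\mathrm{OPT}+\mathrm{poly}(N,K,1/\delta)\cdot\varepsilon^{-2/3}\log^2(2/\varepsilon).$$
Here $\delta$ bounds the rates away from degenerate values. The theorem holds for every conflict graph and for general linear holding costs, under both the highest-bid rule and the collision rule. The agents are anonymous and start at different times. They know neither $N$, $\varepsilon$, $\delta$, the rates, nor the conflict graph.

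**Lower bounds.** Theorem 3 is set in the model and objective of [FLW22]. It shows that a gap of $\Omega(\varepsilon^{-2/3})$ is unavoidable with two queues and two servers. It also gives systems in which every decentralized algorithm has cost $\Omega(K/\sqrt\varepsilon)$ while $\mathrm{OPT}=O(1/\varepsilon+K\log(1/\varepsilon))$. Both bounds follow from one inequality: holding a queue below $q$ wastes service at rate $\Omega(1/q^2)$.

**Scope.** The upper bound concerns information rather than computation. It solves a dynamic program of size exponential in $N$. For general conflict graphs, polynomial computation is ruled out even for centralized policies under a standard complexity assumption [STT11]. Our additive term is polynomial in $N$, whereas the long-run bound of [FLW22] is polylogarithmic in $N$. We have not optimized the polynomials.

### 1.2 Related work

**Decentralized queueing models.** MaxWeight [TE92] stabilizes one-hop networks but is centralized. Carrier-sensing algorithms achieve full throughput [JW10, SST11], but their delay can be very large [BBvL13]. For a single collision channel with public feedback, Ouyang and Teneketzis [OT15] obtain full throughput with delay linear in the number of users. We know of no earlier decentralized algorithm that matches the optimal centralized cost in general systems, and of no earlier separation in the model of [FLW22].

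**Learning in queues.** Centralized learning was studied in [KSJS21], and [FLW23] gives $\tilde O(1/\varepsilon)$ bounds for centralized learning in networks. Selfish learners need extra capacity [GT23, PFT26]. Our agents are cooperative, as in [SBP21, FLW22].

**Heavy-traffic control.** Planning in rounds is the idea behind discrete-review policies [Har98, AK05]. These are centralized and asymptotically optimal under resource pooling. Emulating a virtual queueing system is used in [SWZ14], among others. We assume neither resource pooling nor a unique static allocation.

**Multi-player bandits.** Communication through deliberate collisions comes from [BP19], and [HCT21] develops it for unobserved collisions. Our broadcast routine applies that idea to simulate a beeping network [CK10].

## 2 Preliminaries

**Multi-agent queueing system.** Agent $i\in[N]$ owns a queue and $K$ links $(i,1),\dots,(i,K)$. Let $d=NK$. Some pairs of links with different owners *conflict*. In a *bipartite* system, link $(i,j)$ leads to server $j$, and two links conflict exactly when they lead to the same server.

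In slot $t$, agent $i$ observes an arrival $A_i(t)\sim\mathrm{Ber}(\lambda_i)$. It then requests at most one of its links and attaches a bid. A granted request on link $e$ succeeds if the coin $S_e(t)\sim\mathrm{Ber}(\mu_e)$ equals one. All arrivals and coins are independent. The only feedback is the agent's own success indicator $S_i(t)$, and
$$Q_i(t+1)=(Q_i(t)+A_i(t)-S_i(t))^+,\qquad Q_i(1)=0 .$$
As in [FLW22], an agent with an empty queue may still make a request and observe its outcome.

**Selection rule.** The granted requests never conflict with each other. Beyond this, the rule may depend on the past in any way, subject to two conditions.

- (R1) A request that conflicts with no other request is granted.
- (R2) A request that conflicts with a request of strictly higher bid is denied.

The highest-bid rule of [FLW22] qualifies. So does the collision rule, which ignores bids and denies all conflicting requests.

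**Objective.** Given holding costs $c_i\in(0,1]$, let
$$\mathrm{Obj}(T)=\frac1T\,\mathbb E\sum_{t=1}^T c\cdot Q(t).$$
Each agent either knows $c_i$ or knows that $c_i=\lambda_i$, which is the objective of [FLW22]. A *schedule* $\sigma\in\{0,1\}^d$ is a conflict-free set of links with at most one link per agent. Let $\Sigma$ be the set of schedules. A centralized policy knows all parameters, sees the whole history including the current arrivals, and picks a schedule. We write $\mathrm{OPT}$ for the infimum of $\liminf_T\mathrm{Obj}(T)$ over such policies.

**Stability of the queueing system.** Let $\mu_i(x)=\sum_j\mu_{i,j}x_{i,j}$. The *traffic slackness* is the largest $\varepsilon\le1$ such that $(1+\varepsilon)\lambda=\mu(x^\star)$ for some $x^\star\in\mathrm{conv}\,\Sigma$. We assume $\varepsilon>0$. Let $\delta>0$ be the minimum of all $\lambda_i$, $1-\lambda_i$, $c_i$ and all nonzero $\mu_e$. Put
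$$P=2NK/(\delta\varepsilon).$$
The notation $O(\cdot)$ and $\Omega(\cdot)$ hides only absolute constants from here on.

**Two tools.** For a sequence $X$, let $\mathcal RX(t)=\max_{0\le s\le t}(X(t)-X(s))$. This is the length of an initially empty queue with cumulative net input $X$. The map $\mathcal R$ is subadditive and is monotone in the increments of $X$.

**Fact 1** (Kingman's bound [Kin62]). *Suppose that, given the past, each increment of $X$ has mean at most $-g<0$ and second moment at most $v$. Then $\sum_{t<T}\mathbb E\,\mathcal RX(t)\le Tv/(2g)$ and $\mathbb E\,\mathcal RX(T)^2\le Tv$.*

To see this, sum $\mathbb E\,\mathcal RX(t+1)^2\le\mathbb E\,\mathcal RX(t)^2-2g\,\mathbb E\,\mathcal RX(t)+v$ over $t$.

**Fact 2** (Rio [Rio09]; see also [Bob18]). *There is an absolute constant $c_0$ with the following property. Let $Z=\sum_kZ_k$ have independent summands, variance $v>0$ and quantile function $F^{-1}$. Let $\omega$ be uniform on $(0,1)$ and let $\Phi$ be the standard normal distribution function. Then*
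$$\big\|F^{-1}(\omega)-\mathbb EZ-\sqrt v\,\Phi^{-1}(\omega)\big\|_2\le c_0\Big(\frac1v\sum_k\mathbb E(Z_k-\mathbb EZ_k)^4\Big)^{1/2}.$$
*In particular, the left side is at most $c_0$ if $|Z_k-\mathbb EZ_k|\le1$ for all $k$.*

The following standard estimate fixes the scale of the benchmark (proof in Appendix A).

**Proposition 1.** *We have $\mathrm{OPT}\le P$. Moreover, $\mathrm{OPT}=\Omega(\delta^4N^{-5}/\varepsilon)$ once $\varepsilon$ is small enough in terms of $N$ and $\delta$.*

## 3 Decentralization with known parameters

This section treats the *coordinated setting*. The agents have labels $1,\dots,N$ and a common clock. They know $\lambda,\mu,c$ and the conflicts, and they never use links of rate zero. Two agents are *neighbors* if they own conflicting links of positive rate, and we assume that the neighbor graph is connected. Section 4 removes these assumptions. Agent 1 is called the *leader*.

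Our algorithm is Decentralized Emulation with Known parameters (DEM.K). For an absolute constant $a$, it uses
$$H=\lceil P^a\rceil,\qquad \ell=\lceil16N\delta^{-1}\ln H\rceil,\qquad b=\lceil\log_2(2H+1)\rceil,$$
$$C=\big(Nb+(d+1)(d+b)\big)NK^2\ell,\qquad\theta=\varepsilon^{1/3},\qquad L=\lceil 4C/(\varepsilon\theta)\rceil .$$
A *round* has $L$ slots, of which the first $C$ are used for signalling. The analysis also uses
$$\rho=\delta\varepsilon^{4/3}/20,\qquad\Gamma=N^4K^4\delta^{-2}\varepsilon^{-2/3}\ln^2H .$$
These choices give
$$\delta C\ge d+1,\qquad \theta L\ge 4C,\qquad C\varepsilon^{-2/3}=O(\Gamma),\qquad 4\rho L\le\delta C\le5\rho L.\tag{1}$$
The quantities $C,L,\Gamma,1/\rho$ are all $O(P^4\ln^2H)$. We fix $a$ so large that $H^{1/16}$ exceeds each of the finitely many fixed polynomials in $P$ and $\ln H$ that occur below.

### 3.1 Algorithmic crux: driving a virtual system with real noise

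**Broadcasting.** In the routine $\mathrm{Or}(n,\ell)$, each agent starts with a bit. There are $n$ phases. Each phase has one *frame* of $\ell$ slots for every pair $(j,j')\in[K]^2$. During that frame:

- an agent $i$ with bit 1 *blocks*, by requesting $(i,j')$ with bid 2 in every slot;
- an agent $i$ with bit 0 *listens*, by requesting $(i,j)$ with bid 1, independently with probability $1/(2n)$ in every slot.

An agent skips the frame if the relevant link has rate zero. At the end of a phase, an agent that listened through some frame without a success sets its bit to 1.

**Lemma 1.** *If $n\ge N$, all agents end with the disjunction of the initial bits, except with probability at most $n^2K^2e^{-\delta\ell/(4n)}$.*

The proof is in Appendix B.1. An agent broadcasts a bit by a call to $\mathrm{Or}(N,\ell)$ in which all other agents start with 0. Thus $C$ slots carry $Nb+(d+1)(d+b)$ bits.

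**The policy to be emulated.** Let $V(u)$ be the queue vector of a centralized system after $u$ slots, with $V(0)=0$. Let $\pi$ be a deterministic policy, found by backward induction, that minimizes $\mathbb E\sum_{u=0}^{H-1}c\cdot V(u)$. Call the minimum $J$. We may assume that $\pi$ never schedules an agent that has no job.

**Lemma 2.** *We have $J\le H\cdot\mathrm{OPT}$. Moreover, there are integers $0\le\varphi<L$ and $R$, with $H/2\le RL<H-\varphi$, such that under $\pi$*
$$\frac1R\sum_{r=0}^R\mathbb E\,c\cdot V(\varphi+rL)\le\frac JH+1,\qquad \mathbb E\,V_i(\varphi+RL)^2\le H^{15/16}\quad\text{for all }i.$$

The proof is in Appendix B.2. A *cycle* consists of $R$ rounds and has length $T_c=RL$.

**The tape.** In each cycle the leader runs $\pi$ on a fresh virtual system. This system reads its randomness from a *tape*. The arrival to agent $i$ in virtual slot $u$ is $\tilde A_i(u)$, and the $k$-th request on link $e$ has outcome $\tilde S_e(k)$.

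Put $u_r=\varphi+rL$ and $V^r=V(u_r)$. Let $n_e^r$ count the virtual requests on $e$ up to slot $u_r$. *Stage $r$* of the tape consists of the entries
$$\tilde A_i(u)\ \text{ for } u\le u_r+L,\qquad \tilde S_e(k)\ \text{ for } k\le n^r_e+L .$$
So each sequence is filled $L$ entries beyond what has been read. In particular, stage $r-1$ determines $V^r$ and the usage vector $m^r=n^r-n^{r-1}\in L\cdot\mathrm{conv}\,\Sigma$.

To pass from stage $r-1$ to stage $r$, agent $i$ needs $L$ new arrival entries and $m^r_e$ new entries for each of its links $e$. Let $\tilde Z_i^r$ be the sum of these arrival entries minus the sum of these service entries. Its real counterpart $Z_i^r$ is the number of arrivals to agent $i$ in round $r$, minus its successes in the last $L-C$ slots of that round.

> **Algorithm 1: DEM.K.** Repeat the following cycle. The leader samples stage 0 with its own coins. Then, in rounds $r=1,\dots,R$:
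>
> 1. Every agent $i$ broadcasts $Z_i^{r-1}$, or zero if $r=1$. If $r>1$, the leader calls $\mathrm{Extend}(r-1)$.
> 2. The leader computes $y^r=(1-\theta)m^r+(\theta L-C)x^\star\in(L-C)\,\mathrm{conv}\,\Sigma$. By Carathéodory's theorem, it writes $y^r=\sum_{k=0}^dw_k\sigma_k$ with $\sigma_k\in\Sigma$, $w_k\ge0$ and $\sum_kw_k=L-C$. It broadcasts the pairs $(\sigma_k,\lfloor w_k\rfloor)$.
> 3. In the remaining $L-C$ slots, the agents play $\lfloor w_k\rfloor$ copies of each $\sigma_k$ and then idle. The $l$-th copy of $\sigma_k$ has stamp $l/\lfloor w_k\rfloor$. Copies are played in order of their stamps, with ties broken by $k$.
>
> **$\mathrm{Extend}(r)$.** For each $i$, let $F$ be the distribution function of $Z_i^r$ under the plan of round $r$. Let $\tilde F$ be that of $\tilde Z_i^r$ for independent Bernoulli entries with the rates $\lambda,\mu$. Draw $\omega_i$ uniformly from $(F(Z_i^r-1),F(Z_i^r)]$. Draw the new entries of agent $i$ from their product law, conditioned on $\tilde Z_i^r=\tilde F^{-1}(\omega_i)$.

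An agent that decodes an impossible message idles until the next cycle.

### 3.2 Main result for DEM.K and proof

Let $X_i(t)$ be the number of arrivals to agent $i$ in the first $t$ slots, minus its successes in step 3. Successes during signalling only help, so $Q_i(t+1)\le\mathcal RX_i(t)$. We bound the larger process
$$Y_i=\mathcal R\big(X_i(t)+\rho t\big),$$
which keeps a spare service rate $\rho$ for use in Section 4.

**Theorem 1.** *If all agents follow DEM.K, then for every $n$ and $i$,*
$$\mathbb E\sum_{t=1}^{nT_c}c\cdot Y(t)\le nT_c\Big(\frac JH+O(N\Gamma)\Big),\qquad\mathbb E\,Y_i(nT_c)^2=O(\Gamma\rho\,nT_c).$$
*These bounds remain valid if the actual rates differ by at most $H^{-4}$ from the nominal rates used by the algorithm.*

The proof rests on two lemmas. Call a cycle *ideal* if it runs with the nominal rates and with error-free broadcasts. Let $\mathcal F_r$ be its history through round $r$ and stage $r$. For the analysis we also apply $\mathrm{Extend}(R)$. The first lemma says that the real system tracks the virtual one (proof in Section 3.3).

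**Lemma 3.** *In an ideal cycle, the stages have the same joint law as those of a tape of independent Bernoulli entries. Moreover,*
$$Z_i^r\le(1-\theta)\tilde Z_i^r+D_i^r-\delta C,$$
*where $D_i^r$ is $\mathcal F_r$-measurable, $\mathbb E[D_i^r\mid\mathcal F_{r-1}]=0$, and $\mathbb E[(D_i^r)^2\mid\mathcal F_{r-1}]=O(\Gamma\delta C)$.*

The second lemma bounds the queues within one actual cycle (proof in Section 3.4).

**Lemma 4.** *Count time and net input from the start of a cycle, and let $W_i=\mathcal R(X_i(t)+2\rho t)$. Under the assumptions of Theorem 1, conditionally on the history before the cycle,*
$$\mathbb E\sum_{t=1}^{T_c}c\cdot W(t)\le T_c\Big(\frac JH+O(N\Gamma)\Big),\qquad \mathbb E\,W_i(T_c)^2=O(\Gamma\rho T_c).$$

*Proof of Theorem 1.* Fix $i$, and let $W^k$ be the process $W_i$ of cycle $k$. Define
$$B_1=0,\qquad B_k'=(B_k-\rho T_c)^+,\qquad B_{k+1}=B_k'+W^k(T_c).$$
By induction, $t$ slots into cycle $k$ we have $Y_i\le(B_k-\rho t)^++W^k(t)$. Let
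$$I_k=\int_0^{T_c}(B_k-\rho t)^+\,dt=\frac{B_k^2-B_k'^2}{2\rho}.$$
Then $I_k\ge\sum_{t=1}^{T_c}(B_k-\rho t)^+$ and $I_k\ge B_k'T_c$.

By Lemma 4 and the choice of $a$, the conditional mean of $W^k(T_c)$ is at most $\rho T_c/2$. Hence
$$\mathbb EB_{k+1}^2\le\mathbb E\big[B_k'^2+\rho T_cB_k'\big]+O(\Gamma\rho T_c)\le\mathbb EB_k^2-\rho\,\mathbb EI_k+O(\Gamma\rho T_c).$$
Summing gives $\mathbb EB_{n+1}^2=O(\Gamma\rho nT_c)$ and $\sum_{k\le n}\mathbb EI_k=O(\Gamma nT_c)$. Together with the first bound of Lemma 4, this proves both claims. ∎

### 3.3 Tracking the virtual system (Lemma 3)

Condition on $\mathcal F_{r-1}$, which determines the plan of round $r$. By (R1), all requests in step 3 are granted. So the variables $Z_i^r$ are independent across agents and have the laws used in $\mathrm{Extend}(r)$. The $\omega_i$ are therefore independent and uniform, and the new entries have their product law. The positions to be filled depend only on earlier entries, so the first claim follows.

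Fix $i$, abbreviate $Z=Z_i^r$ and $\tilde Z=\tilde Z_i^r$, and drop the superscript $r$. Put
$$D=(Z-\mathbb EZ)-(1-\theta)(\tilde Z-\mathbb E\tilde Z).$$
Let $\hat y=\sum_k\lfloor w_k\rfloor\sigma_k$ be the executed plan. Rounding costs agent $i$ at most $d+1$ requests. Since $\mathbb EZ=\lambda_iL-\mu_i(\hat y)$ and $\mathbb E\tilde Z=\lambda_iL-\mu_i(m)$, we get
$$\begin{aligned}\mathbb EZ-(1-\theta)\mathbb E\tilde Z&\le\theta\lambda_iL-(\theta L-C)(1+\varepsilon)\lambda_i+d+1\\&=-\lambda_i\big(\varepsilon\theta L-(1+\varepsilon)C\big)+d+1\le-\delta C .\end{aligned}$$
This is the stated inequality.

It remains to bound the variance of $D$. Let $v$ and $\tilde v$ be the variances of $Z$ and $\tilde Z$. Their arrival parts agree, so
$$|v-\tilde v|\le\tfrac14\sum_j|\hat y_{i,j}-m_{i,j}|\le\tfrac14(2\theta L+d+1)\le\theta L .$$
Also $\delta L/2\le\tilde v\le L$. Therefore
$$\big|\sqrt v-(1-\theta)\sqrt{\tilde v}\big|\le\frac{|v-\tilde v|}{\sqrt{\tilde v}}+\theta\sqrt{\tilde v}=O\big(\theta\sqrt{L/\delta}\big).$$
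Both $Z$ and $\tilde Z$ are quantile transforms of the same $\omega_i$. Fact 2 then gives $\|D\|_2\le2c_0+O(\theta\sqrt{L/\delta})$. Finally,
$$\theta^2L/\delta=O(\delta^{-2}\varepsilon^{-2/3})\cdot\delta C=O(\Gamma\delta C).\qquad∎$$

### 3.4 Bounding the queues within a cycle (Lemma 4)

**Reduction to an ideal cycle.** A cycle involves at most $(N+d)H$ arrivals and coins. We can couple them with nominal ones so that all agree except with probability $H^{-2}$. The cycle makes at most $H$ calls to $\mathrm{Or}$, and by Lemma 1 each fails with probability at most $H^{-3}$. So the actual cycle coincides with an ideal one except with probability $2H^{-2}$. Since $W_i\le2H$ always, events of probability $O(H^{-2})$ do not affect either bound. We now fix $i$ and work in an ideal cycle.

**Decomposing the net input.** Let $G^r$ be the net sum (arrivals minus services) of those entries of agent $i$ in stage $r$ that are unread at virtual time $u_r$. Since $\pi$ never serves an empty queue, $V_i^r+G^r$ is the net sum of all entries of agent $i$ in stage $r$. Hence
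$$\tilde Z_i^r=(V_i^r+G^r)-(V_i^{r-1}+G^{r-1}).$$
Let $\Xi^r=\sum_{k\le r}(D_i^k-\delta C/2)$. By Lemma 3 and (1), the increment of $X_i(t)+2\rho t$ over round $r$ is at most the increment of
$$(1-\theta)(V_i^r+G^r)+\Xi^r.\tag{2}$$

**The unread entries.** In an independent tape, the unread entries are independent of what has been read. So $G^r$ is a signed sum of at most $2KL$ independent Bernoulli variables, and its mean does not depend on $r$. Put $\beta=2\sqrt{KL\ln H}$, which is $O(\Gamma)$. By Hoeffding's inequality, $|G^r-\mathbb EG^r|\le\beta$ except with probability $2H^{-4}$.

**Fluctuations within a round.** Consider the first $t$ slots of a round. Let $s$ be the stamp of the last copy played, or $0$ if there is none. Each $\sigma_k$ has been played between $s\lfloor w_k\rfloor-1$ and $s\lfloor w_k\rfloor$ times. At most $C+d+1$ slots of the round play no copy, so $|t-sL|\le3C$. Thus the play counts differ from $(t/L)\lfloor w_k\rfloor$ by at most $4C$ in total.

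Given $\mathcal F_{r-1}$, the net input over these $t$ slots therefore has mean within $4C$ of $(t/L)\,\mathbb E[Z_i^r\mid\mathcal F_{r-1}]$. It is within $\beta$ of its mean except with probability $2H^{-4}$.

**Combining the bounds.** By a union bound, all these concentration events hold for all agents except with probability $H^{-2}$. When they hold, $X_i$ stays within $4C+2\beta$ of its linear interpolation between the ends of rounds.

We apply $\mathcal R$ to the interpolation of (2). The first term contributes at most the interpolation of $V_i^r$, plus $2\beta$, because $V_i^r\ge0$. The second contributes at most the interpolation of $\mathcal R\Xi(r)$, by convexity of the positive part. So at time $t=(r-1+\alpha)L$, with $0\le\alpha\le1$,
$$W_i(t)\le(1-\alpha)\big(V_i^{r-1}+\mathcal R\Xi(r-1)\big)+\alpha\big(V_i^r+\mathcal R\Xi(r)\big)+O(\Gamma).\tag{3}$$
Fact 1 with $g=\delta C/2$ and $v=O(\Gamma\delta C)$ gives
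$$\sum_{r=0}^R\mathbb E\,\mathcal R\Xi(r)=O(R\Gamma),\qquad\mathbb E\,\mathcal R\Xi(R)^2=O(R\Gamma\delta C)=O(\Gamma\rho T_c).$$
When (3) is summed over $t$, each index $r$ receives weight at most $L$. The first claim now follows from Lemma 2. The second follows from (3) at $t=T_c$ and Lemma 2, since $H^{15/16}+\Gamma^2=O(\Gamma\rho T_c)$. ∎

## 4 Learning the system without a common clock

Now all agents run the same code with private randomness. Each knows only $K$ and its own holding cost, in the sense of Section 2. Each starts at an arbitrary slot in $\{1,\dots,\Delta\}$ and counts time from its own start. The bound $\Delta$ is unknown.

### 4.1 Algorithmic crux: building the coordinated setting

The algorithm DEM.L works in epochs indexed by $M=2,4,8,\dots$. The index serves as a guess for $N$, $1/\delta$ and $\Delta$.

During setup, a frame has $M^4+2M$ local slots. Blocking agents use all of them, while listening agents use only the middle $M^4$. If $M\ge\Delta$, then whenever an agent listens, all agents are in the same frame. The proof of Lemma 1 therefore applies to $\mathrm{Or}(M,M^4)$, separately in each connected component of the neighbor graph.

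> **Algorithm 2: DEM.L.** Epoch $M$ lasts $M^{30}$ local slots. Steps 1–5 form the setup and are cut off after $M^{12}$ slots.
>
> 1. *Usable links.* In each listening slot of one frame, request a uniformly random link with probability $1/(2M)$. Discard, for this epoch, the links that never succeed.
> 2. *Labels.* Draw a string of $M$ random bits. Repeat the following $M$ times. One call to $\mathrm{Or}$ tests whether an unlabeled agent remains. Then $M$ calls reveal the largest unlabeled string bit by bit, and its holder takes the next label.
> 3. *Conflicts and clocks.* Use one frame for each ordered pair $(e,e')$ of links whose owners have distinct labels in $[M]$. The owner of $e'$ blocks on $e'$, except when its local time is a multiple of $2M$. The owner of $e$ requests $e$ with bid 1 in every listening slot. If its successes occupy exactly one residue class modulo $2M$, it records a conflict and that class.
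> 4. *Rates.* Use one frame for each link, in which only that link is requested, to estimate $\mu_e$. Estimate $\lambda_i$ from $M^4$ slots. Set $\hat c_i$ to $\hat\lambda_i$, or to $c_i$ rounded to a multiple of $M^{-4}$, as appropriate.
> 5. *Sharing.* Broadcast all records and estimates, in label order.
> 6. *Service.* Run DEM.K with the estimated parameters, on the leader's clock. Use as many whole cycles as fit between slots $M^{12}+M$ and $M^{30}-M$ of the leader's epoch.

Absent labels and discarded links stay silent, so the timing of the setup depends only on $M$ and $K$. An agent whose data are inconsistent, or show no positive slackness, idles. Every agent starts its next epoch on time.

**Lemma 5.** *Suppose $M\ge\max(N,K,1/\delta,\Delta)$ and $M$ exceeds an absolute constant. Then the setup of epoch $M$ succeeds with probability at least $1-M^{-62}$, whatever happened earlier. Success means that in every component the agents obtain distinct labels, the exact clock differences, the links of positive rate and their conflicts, and common estimates of $\lambda,\mu,c$ with error at most $1/M$.*

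*Proof.* The setup makes $O(M^4\log M)$ calls to $\mathrm{Or}$, each of length at most $2M^7$. It uses $O(M^4)$ further frames. So it fits in $M^{12}$ slots.

In step 1, a link of positive rate is the only requested link, and succeeds, with probability at least $\delta/(4MK)$ in each listening slot. In step 2, two strings coincide with probability $2^{-M}$.

In step 3, (R2) confines the successes on a conflicting link to one residue class. That class determines the clock difference, which lies in $(-M,M)$. By (R1), every unblocked class contains a success except with probability $e^{-M^2/2}$. So conflicting and non-conflicting pairs are told apart.

Hoeffding's inequality handles step 4, and Lemma 1 handles the calls to $\mathrm{Or}$. The total failure probability is at most $M^{O(1)}e^{-M/4}$. ∎

### 4.2 Main result for DEM.L and proof

**Theorem 2.** *Consider any system with traffic slackness $\varepsilon>0$, any conflict relation, and any selection rule satisfying (R1) and (R2). There is $T_0=(P\Delta)^{O(1)}$ such that, if all agents follow DEM.L, then for every $T\ge T_0$,*
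$$\mathrm{Obj}(T)\le\mathrm{OPT}+O\big(N^5K^4\delta^{-2}\,\varepsilon^{-2/3}\ln^2P\big).$$

For $T<T_0$ we trivially have $\mathrm{Obj}(T)\le NT_0$, so the cost is polynomially bounded at all horizons. By Proposition 1, for fixed $N,K,\delta$ the long-run cost is at most $(1+\tilde O(\varepsilon^{1/3}))\,\mathrm{OPT}$.

*Proof.* The value $\mathrm{OPT}$ is at least the sum of the optima of the components. In each component $N$ is no larger, and $\varepsilon$ and $\delta$ are no smaller, than in the whole system. After a successful setup, different components do not interfere. It therefore suffices to treat one component, and we let the parameters refer to it.

**Good epochs.** Let $M_0$ be a sufficiently large fixed power of $P\Delta$, computed for the whole system. Call an epoch *good* if $M\ge M_0$ and its setup succeeds. Hats denote quantities computed from the estimates.

In a good epoch all estimates have relative error at most $\varepsilon/100$. The set of achievable service-rate vectors is closed downward, so $\hat\varepsilon\in[\varepsilon/2,2\varepsilon]$. Also $\hat\delta\in[\delta/2,2\delta]$. It follows that
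$$\hat\rho\in[\rho/8,8\rho],\qquad\hat\Gamma=O(\Gamma),\qquad1/M\le\hat H^{-4}.$$
Thus Theorem 1 applies to step 6, conditionally on the history up to the end of the setup.

To bound $\hat J$, run the optimal $\hat H$-slot policy of the true system in the estimated system. The two runs can be coupled to agree except with probability $\hat H^{-2}$, and each slot costs at most $N\hat H$. By Lemma 2, $\hat J/\hat H\le\mathrm{OPT}+1$. Moreover $c_i\le(1+2/(M\delta))\hat c_i$ and $\mathrm{OPT}\le P$. So the process $Y$ of a good epoch has expected cost at most $\mathrm{OPT}+O(N\Gamma)$ per slot, over any initial segment of whole cycles.

**Debt.** Call a slot *regular* if it lies in a cycle of a good epoch, and set $Y=0$ in all other slots. Define a debt for agent $i$, initially zero, as follows.

- In a regular slot it decreases by $\hat\rho$, but not below zero.
- In an irregular slot it increases by one.
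- In the first slot after the cycles of a good epoch, it also increases by the final value of $Y_i$.

The queue is always at most $Y_i$ plus the debt. Indeed, suppose a regular stretch starts with queue length at most $B$. After $t$ slots the queue is at most
$$\max\big(B+X_i(t),\,\mathcal RX_i(t)\big)\le(B-\hat\rho t)^++Y_i(t).$$

Let $E_i$ be the total amount added to the debt by time $T$. The debt never exceeds $E_i$. It is positive after at most $E_i$ irregular slots and at most $8E_i/\rho$ regular slots. Its sum over time is therefore at most $9E_i^2/\rho$.

**Bounding the debt.** We use the triangle inequality in $L^2$. The time before epoch $M_0$ contributes $O(M_0^{30})$ to $E_i$. A later epoch $M$ contributes three terms:

- at most $3M^{12}$ irregular slots if it is good;
- $M^{30}$ irregular slots with probability at most $M^{-62}$;
- a final value of $Y_i$, whose norm is $O(\sqrt{\Gamma\rho M^{30}})$ by Theorem 1.

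Every epoch that has started by time $T$ has $M^{30}=O(T)$. Summing the geometric series gives
$$\|E_i\|_2=O\big(M_0^{30}+T^{2/5}+\sqrt{\Gamma\rho T}\big).$$
For $T\ge T_0$ the last term dominates, so the debts cost $O(N\Gamma T)$ in total. After rounding $T$ up to the end of a cycle, the processes $Y$ cost at most $(T+M_0)(\mathrm{OPT}+O(N\Gamma))$. Dividing by $T$ and using $\ln H=O(\ln P)$ completes the proof. ∎

## 5 Lower bounds for decentralized algorithms

A *two-speed system* is a bipartite system with $N=K$ even, $c=\lambda$ and $\lambda_i\in[1/4,7/8]$. Half of the servers have rate $1$ for every agent, and the other half have rate $1/2$.

We allow a generous class of decentralized algorithms. The agents may know all parameters and may have labels, a common clock and shared randomness. After each slot they may even see which server every agent requested.

A server grants a lone request. Among several requests it grants at most one, by any rule that depends only on those requests and on independent randomness. This covers the highest-bid, collision and uniformly random rules. It also covers the oldest-job rule, by viewing the age as a bid.

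### 5.1 Main result

**Theorem 3.** *There is $\varepsilon_0>0$ such that the following hold for all $\varepsilon\le\varepsilon_0$.*

*(a) In the two-speed system with $K=2$ and $\lambda=(5/6,\,2/3)/(1+\varepsilon)$, every decentralized algorithm has*
$$\liminf_{T}\mathrm{Obj}(T)\ge\mathrm{OPT}+\Omega(\varepsilon^{-2/3}).$$

*(b) In the two-speed system with any even $K$ and $\lambda_i=3/(4(1+\varepsilon))$, every decentralized algorithm has*
$$\liminf_T\mathrm{Obj}(T)=\Omega(K/\sqrt\varepsilon),\qquad\text{whereas}\qquad\mathrm{OPT}=O\big(1/\varepsilon+K\ln(1/\varepsilon)\big).$$

Both systems have traffic slackness $\varepsilon$. Part (a) matches Theorem 2 up to the factor $\ln^2(1/\varepsilon)$. Part (b) with $\varepsilon=1/K$ gives a ratio of $\Omega(\sqrt K/\ln K)$.

To prove the theorem we account for wasted service. The *coin of server $j$* in a slot is the coin of the link it grants, or the coin of link $(1,j)$ if it grants none. Let $\xi(t)$ be the number of arrivals in slot $t$ minus the sum of the server coins. Under every algorithm the $\xi(t)$ are i.i.d., with mean $-\gamma$, where $\gamma=\varepsilon\sum_i\lambda_i$.

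The *waste* $U(t)\ge0$ is the sum of the server coins minus the number of departures. Then
$$\|Q(t+1)\|_1=\|Q(t)\|_1+\xi(t)+U(t).\tag{4}$$
Let $\mathcal H_t$ contain the history before slot $t$ and all internal randomness of the agents and servers. Write $U[t,\tau]=\sum_{s=t}^{t+\tau-1}U(s)$. The key lemma is proved in Section 5.2.

**Lemma 6.** *There is an absolute constant $c_1$ such that, for every decentralized algorithm, every set $I$ of agents and all $t,\tau,q\ge1$,*
$$\sum_{i\in I}\Pr\{Q_i(t+\tau)<q\mid\mathcal H_t\}\le\frac{c_1q|I|}{\sqrt\tau}+12\,\mathbb E\big[U[t,\tau]\mid\mathcal H_t\big].$$

We compare against explicit centralized policies (proof in Appendix C).

**Lemma 7.** *In system (a), $\mathrm{OPT}\le\lambda_2\,\mathbb E\xi^2/(2\gamma)+O(\ln(1/\varepsilon))$. In system (b), $\mathrm{OPT}=O(1/\varepsilon+K\ln(1/\varepsilon))$.*

*Proof of Theorem 3.* We may assume that the limit inferior is finite. Take a sequence of horizons attaining it, and let $\langle\cdot\rangle$ denote limiting time averages along that sequence. We pass to a subsequence so that all limits used below exist. Shifting time by a constant does not change the average of a bounded sequence.

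*Part (b).* The total queue grows by at most $K$ per slot, so $\|Q(T)\|_1^2\le2K\sum_{t\le T}\|Q(t)\|_1$. Hence $\mathbb E\|Q(T)\|_1=o(T)$ along our sequence. By (4), $\langle\mathbb EU\rangle=\gamma\le K\varepsilon$.

Apply Lemma 6 to all agents, with $\tau=\lfloor1/(48\varepsilon)\rfloor$ and $q=\sqrt\tau/(4c_1)$. On average at most $K/2$ queues are shorter than $q$. The cost is therefore $\Omega(Kq)=\Omega(K/\sqrt\varepsilon)$.

*Part (a).* Define the pooled queue by $B(1)=0$ and $B(t+1)=(B(t)+\xi(t))^+$. Let $G(t)=\|Q(t)\|_1-B(t)$. By (4), $G\ge0$, and $G$ increases by exactly $U(t)$ in every slot with $B(t)+\xi(t)\ge0$. The cost in a slot is
$$\lambda_2B+\lambda_2G+(\lambda_1-\lambda_2)Q_1 .$$
In steady state, the unused service of the pooled queue has mean $\gamma$ and is at most 2. Squaring its recursion gives $\langle\mathbb EB\rangle\ge\mathbb E\xi^2/(2\gamma)-1$.

Put $q=\varepsilon^{-2/3}$. By Lemma 7, it suffices to show that $\langle\mathbb EQ_1\rangle$ or $\langle\mathbb EG\rangle$ is $\Omega(q)$. We may thus assume $\langle\Pr\{Q_1\ge q\}\rangle\le1/12$.

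*Waste occurs while the pooled queue is long.* Let $\mathcal A_t=\{B(t)\ge2\kappa/\varepsilon\}$ for a small absolute constant $\kappa$. The value $B(t)$ is at least the sum of the last $\lfloor\kappa/\varepsilon^2\rfloor$ variables $\xi$. This sum has mean $-O(\kappa/\varepsilon)$ and variance $\Theta(\kappa/\varepsilon^2)$. By the Berry–Esseen theorem, $\Pr\{\mathcal A_t\}\ge1/3$ for large $t$.

Take $\tau=\lceil(12c_1q)^2\rceil$ and integrate Lemma 6, with $I=\{1\}$, over $\mathcal A_t$. This gives
$$\tfrac13-\tfrac1{12}\le\tfrac1{12}+12\,\big\langle\mathbb E\big[U[t,\tau];\mathcal A_t\big]\big\rangle .$$
Let $\mathcal A_t'\subseteq\mathcal A_t$ be the event that, in addition, the partial sums of $\xi(t),\dots,\xi(t+\tau-1)$ stay above $-\kappa/\varepsilon$. By Hoeffding's inequality, $\Pr\{\mathcal A_t\setminus\mathcal A_t'\}\le\tau e^{-\Omega(q)}$. Since $U[t,\tau]\le2\tau$, we obtain
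$$\big\langle\mathbb E\big[U[t,\tau];\mathcal A_t'\big]\big\rangle\ge1/100.$$

*This waste persists.* Let $n=\lfloor\kappa'/\varepsilon^2\rfloor$ for a much smaller constant $\kappa'$. By Kolmogorov's inequality, with probability at least $1/2$ the partial sums of $\xi$ over the following $n$ slots also stay above $-\kappa/\varepsilon$. This event is independent of $\mathcal H_{t+\tau}$. Together with $\mathcal A_t'$, it implies $B(s)+\xi(s)\ge0$ throughout $[t,t+\tau+n)$.

At a time $u$, the gap $G(u)$ is at least the total waste since the last slot with $B+\xi<0$. Apply the preceding paragraph to the disjoint windows that start at $u-k\tau$, for $1\le k\le n/\tau$. We get
$$\langle\mathbb EG\rangle\ge\frac{\lfloor n/\tau\rfloor}{200}=\Omega(\varepsilon^{-2/3}).\qquad∎$$

### 5.2 Short queues force waste (Lemma 6)

Condition on $\mathcal H_t$ throughout. Let $\zeta_i$ consist of the arrivals and link coins of agent $i$ from slot $t$ onward. The $\zeta_i$ are independent.

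The *transcript* records, for each slot from $t$ onward, the server requested by each agent and the bids at servers with two or more requests. It determines which requests are granted. Given the transcript so far, the next request of agent $i$ is therefore a function of $\zeta_i$.

It follows that the event that the transcript takes a given value is an intersection of events, each depending on a single $\zeta_i$. This is the rectangle property from communication complexity [KN97]. In particular, the requests in a slot are independent given the earlier transcript.

**Unpredictable requests leave servers idle.** Fix a slot and the earlier transcript. Let $x_{ij}$ be the probability that agent $i$ requests server $j$. The *predicted server* of agent $i$ is the first $j$ that maximizes $x_{ij}$. Let $n_j$ be the number of requests at server $j$, let $n_\perp$ count the silent agents, and let $\nu$ count the servers with no request. Because $N=K$,
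$$\nu=n_\perp+\sum_j(n_j-1)^+ .$$
Split according to whether another agent requests $j$. By independence,
$$x_{ij}(1-x_{ij})\le\Pr\{i\text{ requests }j,\ n_j\ge2\}+x_{ij}\Pr\{n_j=0\}.$$
Sum over $i$ and use $\mathbb En_j\le1+\mathbb E(n_j-1)^+$. This gives
$$\sum_ix_{ij}(1-x_{ij})\le3\,\mathbb E(n_j-1)^++\Pr\{n_j=0\}.$$
The expected number of agents that do not request their predicted server is therefore
$$\sum_i\big(1-\max_jx_{ij}\big)\le\sum_i\Big(1-\sum_jx_{ij}^2\Big)=\mathbb En_\perp+\sum_{i,j}x_{ij}(1-x_{ij})\le4\,\mathbb E\nu .$$

Say that an agent has an *incident* if it does not request its predicted server, or shares its server with another agent, or succeeds when it has no job. At most $2\nu$ agents share a server. Each idle server wastes at least $1/2$ in expectation, and each success without a job wastes 1. So the expected number of incidents in a slot is at most 12 times the expected waste.

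**Without incidents, service ignores arrivals.** Fix $i$. Run the other agents against a dummy that always requests the predicted server of agent $i$. Stop when the dummy shares its server or the transcript has probability zero. Let $j(s)$ be the dummy's server in slot $s$, and set $j(s)=1$ after the stop. The sequence $j(s)$ depends only on the $\zeta_k$ with $k\ne i$.

If agent $i$ has no incident in $[t,t+\tau)$, the real run agrees with this one, and
$$Q_i(t+\tau)=Q_i(t)+\sum_{s=t}^{t+\tau-1}A_i(s)-\sum_{s=t}^{t+\tau-1}S_{(i,j(s))}(s).$$
The first sum is binomial and independent of the second. Each of its values has probability $O(1/\sqrt\tau)$. So the right side lies in $[0,q)$ with probability at most $c_1q/\sqrt\tau$. Adding the probability of an incident and summing over $i\in I$ proves the lemma. ∎

## 6 Conclusions

Anonymous, unsynchronized agents can learn to match the optimal centralized holding cost to first order in heavy traffic, on any conflict graph. The remaining gap is $\tilde\Theta(\varepsilon^{-2/3})$ in the worst case, and it is present even when there is nothing to learn. Several questions remain.

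- The dependence on the system size is not tight. In particular, is the largest ratio between decentralized and centralized cost in bipartite systems of order $\sqrt K$, up to logarithms, when $\delta$ is fixed?
- DEM.L relies on a leader and on heavy computation. Can a simple dynamic, such as an auction, attain the same exponent in bipartite systems?
- The upper bound uses a fixed population and stationary rates. It also does not cover the oldest-job rule, under which an agent cannot block at will.

## A Omitted proofs from Section 2

*Proof of Proposition 1.* Draw i.i.d. schedules with mean $x^\star$. Fact 1 with $g=\varepsilon\delta$ and $v=1$ gives $\mathrm{OPT}\le N/(2\varepsilon\delta)\le P$.

Now let $\varepsilon<1$. Then $(1+\varepsilon)\lambda$ lies on the boundary of the convex set $\{z:z\le\mu(x)\text{ for some }x\in\mathrm{conv}\,\Sigma\}$. So there is $w\ge0$ with $\max_iw_i=1$ such that $w\cdot\mu(\sigma)\le(1+\varepsilon)\,w\cdot\lambda$ for all $\sigma\in\Sigma$.

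Under any policy, $w\cdot Q(t+\tau)\ge(\mathcal M-\varepsilon N\tau)^+$, where
$$\mathcal M=\sum_{s=t}^{t+\tau-1}\sum_iw_i\Big(A_i(s)-\lambda_i-S_i(s)+\mu_i(\sigma(s))\Big).$$
The terms indexed by $s$ are martingale differences bounded by $2N$. Their service part is centered given the arrivals, so each has variance at least $\delta/2$. Azuma's inequality gives $\mathbb E\mathcal M^4=O(N^4\tau^2)$. By Hölder's inequality,
$$2\,\mathbb E\mathcal M^+=\mathbb E|\mathcal M|\ge\frac{(\mathbb E\mathcal M^2)^{3/2}}{(\mathbb E\mathcal M^4)^{1/2}}=\Omega\big(\delta^{3/2}N^{-2}\sqrt\tau\big).$$
Take $\tau$ to be a small multiple of $\delta^3N^{-6}\varepsilon^{-2}$ and use $c\cdot Q\ge\delta\,w\cdot Q$. ∎

## B Omitted proofs from Section 3

### B.1 Correctness of the broadcast (Lemma 1)

Suppose an agent with bit 0 has a neighbor with bit 1. By (R2), it has no success in the frame of their conflicting pair of links. So an initial 1 surely reaches all agents within $N-1$ phases.

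Suppose instead that all bits are 0. In each slot, a given listener is the only requester and has a successful coin with probability at least
$$\frac1{2n}\Big(1-\frac1{2n}\Big)^{N-1}\delta\ge\frac\delta{4n}.$$
These events are independent across slots. A union bound over agents, phases and frames bounds the probability of a first error. ∎

### B.2 The finite-horizon optimum (Lemma 2)

Let $J_u(z)$ be the optimal expected value of $\sum_{s=u}^{H-1}c\cdot V(s)$ given $V(u)=z$. Playing the same schedules from two initial states shows that $J_u$ is nondecreasing and $H$-Lipschitz in the $\ell_1$ norm. By monotonicity, any $H$ consecutive slots cost at least $J$ in expectation under any policy. Hence $J\le H\cdot\mathrm{OPT}\le HP$.

Under $\pi$, the process $\sum_{s<u}c\cdot V(s)+J_u(V(u))$ is a martingale. Each queue changes by at most one per slot, so the increments are bounded by $2NH$. By Azuma's inequality, the total cost is at most $HP+4NH^{3/2}\sqrt{\ln H}$, except with probability $H^{-2}$. A queue that reaches length $h$ has incurred cost at least $\delta h^2/2$. Therefore
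$$\Pr\Big\{\max_{i,\,u<H}V_i(u)>H^{13/16}\Big\}\le H^{-2}.\tag{5}$$

By averaging, there is $\varphi$ with $\sum_{r:\,\varphi+rL<H}\mathbb E\,c\cdot V(\varphi+rL)\le J/L$. Among the last $\lceil H^{15/16}/L\rceil$ indices of this sum, let $R$ have the smallest term. Then $RL\ge H-2H^{15/16}$, so
$$\frac{J}{RL}\le\frac JH\big(1+4H^{-1/16}\big)\le\frac JH+1 .$$
Also $\mathbb E\,c\cdot V(\varphi+RL)\le PH^{1/16}$. With (5) and $c_i\ge\delta$, this gives
$$\mathbb E\,V_i(\varphi+RL)^2\le H^{13/16}\cdot\delta^{-1}PH^{1/16}+1\le H^{15/16}.\qquad∎$$

## C Omitted proofs from Section 5

*Proof of Lemma 7.* Both policies assign a server to every agent in every slot. Let $X_i$ be the cumulative arrivals minus successes of agent $i$, so that $Q_i(t+1)=\mathcal RX_i(t)$. We use a hyperbolic cosine potential as in [PTW15], with $\alpha=1/72$.

If a process $D$ has increments bounded by 2, with conditional mean $h$, then Taylor's theorem gives
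$$\mathbb E[\cosh\alpha D(t+1)\mid\text{past}]\le\big(1+\tfrac{\alpha}{24}\big)\cosh\alpha D(t)+\alpha h\sinh\alpha D(t).\tag{6}$$
Suppose next that $\mathbb E\cosh\alpha D(s)\le2$ for all $s$. For $0<\eta\le1/2$, let $m=\max_{s\le t}\big(|D(s)|-\eta(t-s)\big)$. Then $\mathbb Ee^{\alpha m}\le4/(1-e^{-\alpha\eta})$, and Jensen's inequality gives
$$\mathbb E\,\mathcal R\big(\pm D(s)-\eta s\big)(t)\le2\,\mathbb Em=O(\ln(1/\eta)).\tag{7}$$

**System (a).** Let $D(t)=X_1(t)+\varepsilon^2t$. Give agent 1 the fast server exactly when $D>0$. The drift of $D$ then points toward zero and has size at least $1/8$. Since $|\sinh|\ge\cosh-1$, inequality (6) gives $\mathbb E\cosh\alpha D\le2$ at all times. By (7), $\mathbb EQ_1=O(\ln(1/\varepsilon))$.

For agent 2, write
$$X_2(t)=\sum_{s\le t}\big(\xi(s)+2\varepsilon^2\big)+\big(-D(t)-\varepsilon^2t\big).$$
By Fact 1 and (7), the time average of $\mathbb EQ_2$ is at most
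$$\frac{\mathbb E(\xi+2\varepsilon^2)^2}{2(\gamma-2\varepsilon^2)}+O(\ln(1/\varepsilon))=\frac{\mathbb E\xi^2}{2\gamma}+O(\ln(1/\varepsilon)).$$

**System (b).** Give the fast servers to the $K/2$ agents with the largest $X_i$. Let $\bar X$ be the average of the $X_i$, and let $D_i=X_i-\bar X$. The drift of $D_i$ is $-1/4$ in the upper half and $1/4$ in the lower half.

Let $z$ be a median of the $D_i$, let $f(x)=\sinh\alpha x$, and put $\Lambda=\sum_i|f(D_i)-f(z)|$. Summed over $i$, the last term of (6) equals $-\alpha\Lambda/4$.

We claim that $K|f(z)|\le2\Lambda$. By symmetry we may assume $z>0$. For $x<z$ we have
$$f(z)-f(x)\ge\frac{(z-x)f(z)}{2z}.$$
This follows from convexity of $f$ on $[0,\infty)$ when $x\ge0$ or $x\le-z$, and from $f(x)\le0$ when $-z<x<0$. Since $\sum_iD_i=0$, we have $\sum_{i:D_i<z}(z-D_i)\ge Kz$. The claim follows.

Consequently $\sum_i|f(D_i)|\le3\Lambda$. By (6), the potential $\Psi=\sum_i\cosh\alpha D_i$ has drift at most
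$$\frac{\alpha}{24}\Psi-\frac\alpha{12}(\Psi-K)=-\frac\alpha{24}(\Psi-2K).$$
Thus $\mathbb E\Psi\le2K$ at all times, and (7) applies to $D_i$ for a uniformly random index $i$.

Finally, put $\eta=\gamma/(2K)=\Theta(\varepsilon)$ and write $X_i=(\bar X+\eta t)+(D_i-\eta t)$. The increments of the first part have mean $-\eta$ and second moment at most $1/K+\eta^2$. By Fact 1 and (7), the time average of $\sum_i\mathbb EQ_i$ is $O(1/\varepsilon+K\ln(1/\varepsilon))$. ∎
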